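# A Dichotomy for the Linear Convergence of Weston-Watkins SVM Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Block coordinate descent converges linearly on the duals of the Weston-Watkins and Crammer-Singer support vector machines, at essentially the same cost per iteration. We ask how the rate depends on the number of classes $k$ when the instances come from a fixed finite set $X$ of integer vectors. For the Weston-Watkins SVM, the worst-case dependence is polynomial if the lines spanned by the members of $X$ are linearly independent, and is $2^{\Theta(k)}$ for every other $X$. For the Crammer-Singer SVM it is polynomial for every $X$. Thus two binary features separate the two machines exponentially. Moreover, $O(\log(1/\epsilon))$ classes suffice to force nearly $1/\epsilon$ passes over the data, even from the usual zero initialization.

## 1. Introduction

The Weston-Watkins (WW) and Crammer-Singer (CS) support vector machines are two standard multiclass extensions of the binary SVM (Weston & Watkins, 1999; Crammer & Singer, 2001). Their linear versions are usually trained by block coordinate descent (BCD) on the dual, with one block per sample (Keerthi et al., 2008).

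Wang & Scott (2021) showed that a WW block can be minimized exactly in $O(k\log k)$ time, as was already known for CS. They also proved that each pass multiplies the suboptimality by at most some $\Delta<1$. The factor $\Delta$ is allowed to depend on the data, the hyperparameter $C$ and $k$. Hence their work determines how a single pass scales with $k$, but not how the number of passes does.

Nearly identical instances can slow down coordinate descent even for two classes. To isolate the effect of $k$, we fix a finite *alphabet* $X\subset\mathbb Z^d\setminus\{0\}$ of permitted instances and let the number of classes grow. We determine the worst case of $1/(1-\Delta)$ for every alphabet. When the sample size and $C$ are polynomially bounded in $k$, the answer is as follows.

| | Directions of $X$ independent | Directions of $X$ dependent |
|---|---|---|
| CS-SVM | polynomial | polynomial |
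| WW-SVM | polynomial | $2^{\Theta(k)}$ |

The table concerns rates valid from every feasible starting point. We also prove exponential lower bounds from the zero initialization. They cover uniformly sampled blocks on every dependent alphabet, and the cyclic solver of Wang and Scott on, for example, two features with values in $\{0,1,2\}$.

### 1.1. Related works

Linear convergence of coordinate descent without strong convexity goes back to Luo & Tseng (1992). Wang & Lin (2014) made it global, and Wang & Scott (2021, Theorem 3.6) extended their analysis to the WW-SVM. Lee & Chang (2020) cover the CS-SVM. These rates involve error bound constants whose growth with $k$ is not determined.

The closest lower bound we know is due to Gladin & Ibodova (2026), who study the worst-case contraction of one pass for binary SVMs. They give a two-sample family whose contraction tends to one as an optimal partial derivative tends to zero. Our problems are also slow because of one small partial derivative. In their family, it is made small by letting two instances approach each other. In ours the instances are fixed, and the classes alone make it exponentially small. Sun & Ye (2021) prove a different kind of lower bound, a polynomial gap between cyclic and random orders.

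Our upper bounds use circuit decompositions in the manner of Cole et al. (2023). For the CS-SVM, we use the idea that a circuit of a block-repeated matrix meets only boundedly many blocks (cf. Santos & Sturmfels, 2003).

Difference constraints in the directions $(1,0)$, $(0,1)$ and $(1,\pm1)$ are known to encode general linear systems (Itai, 1978; Kyng & Zhang, 2017), and this motivates our construction. Those reductions may choose each constraint and its right-hand side separately. In a WW-SVM, each sample constrains its class against *all* the others, with the same margin and the same $C$. The CS dual has the very same Hessian, so ill-conditioned submatrices alone cannot give our result. Lemma 4.1 can also be read as a statement about interpolation by three ridge functions (Braess & Pinkus, 1993).

### 1.2. Notations

We write $[n]=\{1,\dots,n\}$, and $e_j$ and $\mathbb 1$ for the unit and all-ones vectors. A prime denotes transposition. Matrices are bold, and $w_j$ is the $j$-th column of $\mathbf w$. Unmarked norms and inner products are Euclidean or Frobenius. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $X$. Sections prefixed with "A" are in the appendix.

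## 2. Weston-Watkins and Crammer-Singer linear SVMs

A *problem over $X$* consists of samples $(x_i,y_i)\in X\times[k]$ for $i\in[n]$, and a number $C>0$. Samples may repeat. For $j\ne y_i$ and $\mathbf w\in\mathbb R^{d\times k}$, define
$$
\mathbf x_{ij}:=x_i(e_{y_i}-e_j)',\qquad s_{ij}(\mathbf w):=\langle\mathbf x_{ij},\mathbf w\rangle-1 .
$$
We call $s_{ij}$ the *slack* of the pair $(i,j)$. The WW-SVM minimizes
$$
\tfrac12\|\mathbf w\|^2+C\sum_i\sum_{j\ne y_i}\max\{0,-s_{ij}(\mathbf w)\}.
$$
The CS-SVM replaces the inner sum by a maximum.

### 2.1. The dual problems

Both duals minimize
$$
g(\boldsymbol\beta):=\tfrac12\|\mathbf w(\boldsymbol\beta)\|^2-\sum_{i,j}\beta_{ij},
\qquad \mathbf w(\boldsymbol\beta):=\sum_{i,j}\beta_{ij}\mathbf x_{ij}.
$$
For WW, each block $\beta_i=(\beta_{ij})_{j\ne y_i}$ lies in $[0,C]^{k-1}$. Up to the indexing within blocks, this is problem (D2) of Wang & Scott (2021). For CS, each block satisfies $\beta_i\ge0$ and $\mathbb 1'\beta_i\le C$.

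The partial derivatives of $g$ are the slacks. Hence the KKT conditions for WW say that $\beta_{ij}=0$ where the slack is positive and $\beta_{ij}=C$ where it is negative.

Let $\boldsymbol\beta^*$ be a minimizer and $\mathbf w^*=\mathbf w(\boldsymbol\beta^*)$. The suboptimality is
$$
G(\boldsymbol\beta):=g(\boldsymbol\beta)-g(\boldsymbol\beta^*)
=\tfrac12\|\mathbf w(\boldsymbol\beta)-\mathbf w^*\|^2+\sum_{i,j}s_{ij}(\mathbf w^*)(\beta_{ij}-\beta^*_{ij}).\tag{1}
$$
The last sum is nonnegative, and for WW so is each of its terms.

### 2.2. Block coordinate descent

An *inner iteration*, or *visit*, minimizes $g$ exactly over one block. If it changes block $i$ by $\delta$, and thereby changes $\mathbf w$ to $\widetilde{\mathbf w}$, then it decreases $g$ by at least
$$
\tfrac12\|\widetilde{\mathbf w}-\mathbf w\|^2=\tfrac12\|x_i\|^2\big(\|\delta\|^2+(\mathbb 1'\delta)^2\big)\ge\tfrac12\|\delta\|^2 .\tag{2}
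$$
An *outer iteration* visits each block once. Algorithm 1 of Wang & Scott (2021) starts at $\boldsymbol\beta=\mathbf 0$ and uses the cyclic order $1,\dots,n$.

## 3. Linear convergence over a fixed alphabet

**Definition 3.1.** The *time constant* of a problem is the least $\tau\ge1$ such that every outer iteration, from every feasible point and in every order, multiplies $G$ by at most $\Delta=1-1/\tau$.

**Definition 3.2.** The alphabet $X$ has *independent directions* if the distinct lines $\mathbb Rx$, $x\in X$, are linearly independent. Otherwise it has *dependent directions*.

For example, a single integer feature has independent directions, as does the one-hot code of a single categorical variable. The alphabet $\{(1,0),(0,1),(1,1)\}$ of two binary features has dependent directions.

### 3.1. The dichotomy

**Theorem 3.3.** *For WW problems over $X$, the following hold.*

1. *If $X$ has independent directions, then $\tau=O(nk^3(1+nkC))$.*
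2. *For every $X$, we have $\tau\le 2^{O(k)}n(1+nC)$.*
3. *If $X$ has dependent directions, then for every large $k$ there is a problem with $n=k^{O(1)}$, $k^{-O(1)}\le C\le1$ and $\tau=2^{\Omega(k)}$.*

The exponential case disappears when the cube is replaced by the simplex:

**Theorem 3.4.** *For every $X$, every CS problem over $X$ has $\tau=O(nk^3(1+nkC))$.*

### 3.2. The number of iterations

The next result shows that the slow rate persists along whole trajectories. When blocks are sampled, we count $n$ visits as one outer iteration.

**Theorem 3.5.** *Let $X$ have dependent directions. In each setting below and for every large $k$, there are a WW problem over $X$ with $n=k^{O(1)}$ and $k^{-O(1)}\le C\le1$, and an accuracy $\epsilon=2^{-\Theta(k)}$, such that*
$$
G\ge\epsilon\quad\text{throughout the first }\ \frac{1}{k^{O(1)}\,\epsilon}\ \text{ outer iterations.}
$$

1. *BCD starts at a suitable feasible point and uses any order.*
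2. *BCD starts at $\mathbf 0$ and samples blocks independently and uniformly. Here the conclusion holds with probability at least $k^{-O(1)}$, so the expected time to reach accuracy $\epsilon$ obeys a bound of the same form.*
3. *BCD starts at $\mathbf 0$ and uses the cyclic order. Here we assume that $X$ contains $\{(1,0),(0,1),(2,0),(0,2),(2,2)\}$, or contains $Y\cup MY$, where $Y$ has dependent directions and the integer $M$ is large enough in terms of $Y$.*

Since $k=\Theta(\log(1/\epsilon))$, the lower bound is $1/\epsilon$ up to logarithmic factors. On these problems, it matches the usual sublinear upper bound up to such factors; see the remark after Lemma A.1.

## 4. Proof of the lower bound

We prove part 3 of Theorem 3.3 and part 1 of Theorem 3.5. The upper bounds are proved in Sections A.1 and A.2, and the zero initialization is treated in Sections A.3 to A.5.

Throughout, $k$ is large. We set $N=k^\alpha$ and $C=1/N$, where $\alpha\ge10$ is a large integer depending only on $X$. The symbol $\mathrm{poly}(k)$ denotes a polynomial whose degree does not depend on $\alpha$.

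### 4.1. Intuition

We arrange the class weights so that a set of margin constraints, the *body*, is tight and well conditioned. The body acts as a lever. While it stays tight, it reduces a displacement of order $1/k$ at one end to an exponentially small slack $\sigma>0$ in one further constraint, the *head*.

The head's dual variable must vanish at the optimum. If it equals $C$ instead, the body compensates almost perfectly, and the suboptimality is only of order $C\sigma$. By (2), so little decrease can move the variable back to zero only in very many steps.

### 4.2. A lever with three directions

Let $m\ge2$ be even. Let $\Pi\subset\mathbb Z^2$ consist of the following $23m$ points:

- $(0,0)$, and $(p,0)$ and $(0,p)$ for $1\le p\le9m$;
- $(3,3t)$ for $1\le t<3m$;
- $(3t+1,3t+1)$ and $(6t+2,3t+4)$ for $0\le t<m$.

Note that $(1,2)\notin\Pi$. Given real functions $f_1,f_2,f_3$ on $\{0,\dots,9m\}$, put
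$$
F(p,q):=f_1(p)+f_2(q)-f_3(p+q).
$$

**Lemma 4.1.**

1. *Every $\rho:\Pi\to\mathbb R$ equals $F|_\Pi$ for some $f_1,f_2,f_3$ bounded by $O(m)\|\rho\|_\infty$.*
2. *If $F=0$ on $\Pi$, then $|F(1,2)|=O(m2^{-m})\|f_3\|_\infty$.*
3. *There is a function $\mu$ with $\mu(0)=0$ and $|\mu(h)-h|\le1/4$ such that $\mu(p)+\mu(q)=\mu(p+q)$ on $\Pi$ and $\mu(1)+\mu(2)-\mu(3)=\frac34 2^{-m}$.*

*Proof.* For part 1, put $f_1(0)=f_2(0)=0$ and $f_3(0)=-\rho(0,0)$. For $p\ge1$, put $f_1(p)=f_3(p)+\rho(p,0)$ and $f_2(p)=f_3(p)+\rho(0,p)$. This handles the axes. The other equations become
$$
f_3(p)+f_3(q)-f_3(p+q)=\widetilde\rho(p,q),\qquad|\widetilde\rho|\le3\|\rho\|_\infty .
$$
Set $f_3(3)=0$. The points $(3,3t)$ then determine $f_3$ on the positive multiples of $3$, with values $O(m)\|\rho\|_\infty$. Next set $f_3(3m+1)=0$. For $t=m-1,\dots,0$, the point $(6t+2,3t+4)$ determines $f_3(6t+2)$, and then $(3t+1,3t+1)$ determines $f_3(3t+1)$. We get
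$$
|f_3(3t+1)|\le\tfrac12|f_3(3t+4)|+O(m)\|\rho\|_\infty ,
$$
which gives the bound. Set all remaining values of $f_3$ to zero.

For part 2, let $\phi(h)=f_3(h)-f_3(0)-h(f_3(3)-f_3(0))/3$. The equations on the axes give $F(p,q)=\phi(p)+\phi(q)-\phi(p+q)$. The other equations give
$$
\phi(3t)=0,\qquad\phi(6t+2)=2\phi(3t+1),\qquad\phi(3t+4)=-2\phi(3t+1).
$$
Hence $F(1,2)=3\phi(1)=3\cdot2^{-m}\phi(3m+1)$.

For part 3, let $u(3t+1)=(-2)^{t-m}$ for $0\le t\le m$, let $u(6t+2)=2(-2)^{t-m}$ for $0\le t<m$, and let $u=0$ elsewhere. Take $\mu(h)=h+u(h)/4$. ∎

### 4.3. Classes and links

Since $X$ has dependent directions, it contains a minimal linearly dependent set $v_1,\dots,v_r$ with $r\ge3$. These vectors are pairwise non-parallel. Let $V$ be their span. Write $v_3=\sum_{a\ne3}c_av_a$ with all $c_a\neq0$, and put $c_3=1$.

Let $(b_a)_{a\ne3}$ be the basis of $V$ dual to $(c_av_a)_{a\ne3}$, and put $b_3=b_1$. Then $c_av_a'b_a=1$ for every $a$.

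Fix *anchors* $z_0=0,z_1,\dots,z_K\in V$, with $K>r$, such that for each $a\in[r]$:

- **(Z1)** $v_a'(z_l-z_{l'})=1$ if and only if $(l,l')=(0,a)$;
- **(Z2)** consecutive values among $v_a'z_0,\dots,v_a'z_K$, once sorted, differ by less than $1$.

To obtain them, choose each $z_a$ on the hyperplane $v_a'z=-1$. Add points of the open segments from $0$ to the $z_a$ until (Z2) holds. Then perturb $z_1,\dots,z_K$ slightly, keeping $z_a$ on its hyperplane. Each equation forbidden by (Z1) is either false or a proper affine condition, so a generic perturbation works. The anchors do not depend on $k$.

Let $m$ be the largest even integer with $50m+K+1\le k$. Let $\eta=c/k$ for a sufficiently small constant $c>0$. We use three kinds of classes, with the following reference weights $\mathbf w^\circ$.

- A *point class* for each $(p,q)\in\Pi\cup\{(1,2)\}$, with weight $z_0+\eta\mu(p)b_1+\eta\mu(q)b_2$.
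- A *line class* $[a,h]$ with weight $z_a+\eta\mu(h)b_a$. Here $0\le h\le9m$ if $a\le3$, and $h=0$ if $3<a\le r$.
- All remaining classes have weights among $z_{r+1},\dots,z_K$, with each of these anchors used at least once.

Finally, subtract the mean weight from all weights. This changes no slack and puts $\mathbf w^\circ$ in
$$
\mathcal W:=\Big\{\mathbf w:\ w_j\in V\text{ for all }j,\ \textstyle\sum_jw_j=0\Big\}.
$$

For a point class $y=(p,q)$, let $h_1(y)=p$, $h_2(y)=q$, $h_3(y)=p+q$, and $h_a(y)=0$ for $a>3$. The *link* $\ell=(a,y)$ is the pair formed by the sample $(v_a,y)$ and the class $[a,h_a(y)]$. We denote its matrix by $\mathbf x_\ell$ and its slack by $s_\ell$.

The link $\mathrm{hd}:=(3,(1,2))$ is the *head*. The other $O(k)$ links form the *body*. Pairs that are not links are called *ordinary*. Let $P$ be the orthogonal projection onto the orthogonal complement of the body's matrices.

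**Lemma 4.2.** *Let $\sigma:=\frac34\eta2^{-m}$.*

1. *At $\mathbf w^\circ$, body links have slack $0$ and the head has slack $\sigma$. Every ordinary pair of a sample $(v_a,y)$, $y\in[k]$, has slack $\Omega(1/k)$ in absolute value.*
2. *Every vector $\gamma$ indexed by the body satisfies $\|\gamma\|\le k^2\|\sum_\ell\gamma_\ell\mathbf x_\ell\|$.*
3. *$\|P\mathbf x_{\rm hd}\|=O(k2^{-m})$.*

*Proof.* Before centering, each weight is within $O(\eta k)$ of its anchor. By (Z1), the slack of $(v_a,y)$ against a class $j$ is therefore bounded away from zero, unless $y$ is a point class and $j=[a,h]$. In that case the slack is $\eta(\mu(h_a(y))-\mu(h))/c_a$, plus $\sigma$ if $(a,y)=\mathrm{hd}$. Values of $\mu$ at distinct integers differ by at least $1/2$, so part 1 follows.

For an arbitrary $\mathbf w$, put $t_{a,y}=\langle\mathbf x_{(a,y)},\mathbf w\rangle$ and $f_a(h)=c_av_a'w_{[a,h]}$. The linear relation among the $v_a$ gives
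$$
t_{3,y}-\sum_{a\ne3}c_at_{a,y}=F(y)+\sum_{a>3}f_a(0).\tag{3}
$$
Suppose that $\mathbf w$ is orthogonal to the body. Absorb the last sum into $f_1$. Then $F=0$ on $\Pi$ and $F(1,2)=\langle\mathbf x_{\rm hd},\mathbf w\rangle$, so Lemma 4.1(2) proves part 3.

For part 2, apply Lemma 4.1(1) to $\rho(y)=\gamma_{3,y}-\sum_{a\ne3}c_a\gamma_{a,y}$, and take $f_a(0)=0$ for $a>3$. For line and point classes define
$$
w_{[a,h]}=f_a(h)b_a,\qquad w_y=\sum_{a\ne3}\big(f_a(h_a(y))+c_a\gamma_{a,y}\big)b_a ,
$$
and set the other weights to zero. Then $t_{a,y}=\gamma_{a,y}$ on the body, directly for $a\ne3$ and by (3) for $a=3$. Since $\|\mathbf w\|=O(k^{3/2})\|\gamma\|$,
$$
\|\gamma\|^2=\Big\langle\sum_\ell\gamma_\ell\mathbf x_\ell,\mathbf w\Big\rangle\le O(k^{3/2})\|\gamma\|\,\Big\|\sum_\ell\gamma_\ell\mathbf x_\ell\Big\|.\qquad∎
$$

### 4.4. The plateau

Given a data set on these classes, define $\boldsymbol\beta^\circ$ as follows. It equals $C/2$ on all copies of body links. On every other pair, it equals $C$ if the slack at $\mathbf w^\circ$ is negative and $0$ otherwise. A block is *clean* if it agrees with $\boldsymbol\beta^\circ$ on its ordinary pairs.

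**Definition 4.3.** A data set is *balanced* if:

- **(B1)** the head's sample occurs exactly once, and the sample of each body link occurs at least $N$ times;
- **(B2)** every ordinary pair has $|s_{ij}(\mathbf w^\circ)|=\Omega(1/k)$;
- **(B3)** $\|\mathbf w(\boldsymbol\beta^\circ)-\mathbf w^\circ\|=O(Ck^2)$.

**Lemma 4.4.** *In a balanced data set, freeze the head's block at any $\xi\in[0,C]^{k-1}$. Let $\boldsymbol\beta^{\circ,\xi}$ be $\boldsymbol\beta^\circ$ with that block replaced by $\xi$. Then $g$ has a minimizer $\boldsymbol\beta^\xi$ over the other blocks in which those blocks are clean, all body variables lie in $[C/4,3C/4]$, and*
$$
\mathbf w^\xi:=\mathbf w(\boldsymbol\beta^\xi)=\mathbf w^\circ+P\big(\mathbf w(\boldsymbol\beta^{\circ,\xi})-\mathbf w^\circ\big).\tag{4}
$$
*Furthermore, $\|\mathbf w^\xi-\mathbf w^\circ\|=O(Ck^2)$ and $s_{\rm hd}(\mathbf w^\xi)\in[\sigma/2,2\sigma]$.*

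*Proof.* Changing one block moves $\mathbf w$ by $O(Ck)$, so $\mathbf w(\boldsymbol\beta^{\circ,\xi})-\mathbf w^\circ$ has norm $O(Ck^2)$. Write its component in the span of the body as $\sum_\ell\gamma_\ell\mathbf x_\ell$. By Lemma 4.2(2), $\|\gamma\|=O(Ck^4)$.

Subtract $\gamma_\ell$ from the copies of $\ell$ in equal shares. Each changes by $O(Ck^4/N)\le C/4$, and (4) holds. At $\mathbf w^\xi$, body slacks vanish, and ordinary slacks keep their signs by (B2). Thus the KKT conditions hold in all unfrozen blocks.

Finally, Lemma 4.2(3) gives $s_{\rm hd}(\mathbf w^\xi)=\sigma+O(Ck^32^{-m})=\sigma(1+O(Ck^4))$. ∎

Let $\boldsymbol\beta^{\rm lo}$ and $\boldsymbol\beta^{\rm hi}$ be these minimizers for the clean head blocks with $\beta_{\rm hd}=0$ and $\beta_{\rm hd}=C$, respectively. The head's slack is positive, so $\boldsymbol\beta^{\rm lo}$ is a global minimizer. By (1) and (4),
$$
G(\boldsymbol\beta)\ge\tfrac12\sigma\beta_{\rm hd}\ \text{ for all feasible }\boldsymbol\beta,\qquad
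G(\boldsymbol\beta^{\rm hi})\le2C\sigma+\tfrac12C^2\|P\mathbf x_{\rm hd}\|^2\le3C\sigma.\tag{5}
$$
Call a feasible point *trapped* if $\beta_{\rm hd}=C$ and $G\le4C\sigma$. In particular, $\boldsymbol\beta^{\rm hi}$ is trapped.

**Lemma 4.5.** *Let $\epsilon:=C\sigma/4$ and $T:=C^2/(128\epsilon)$. From a trapped point, BCD in any order keeps $G\ge\epsilon$ as long as it has visited the head's block at most $T$ times.*

*Proof.* By (2), the squared changes of $\beta_{\rm hd}$ sum to at most $8C\sigma$. By Cauchy-Schwarz, $T$ visits move it by at most $\sqrt{8TC\sigma}=C/2$. Now apply (5). ∎

### 4.5. Balancing the data

It remains to produce a balanced data set. We may only choose how often each sample occurs, and each sample acts on all classes at once. Occupation times of a Markov chain supply the right multiplicities.

**Proposition 4.6.** *There is a balanced data set with instances in $\{v_1,\dots,v_r\}$ and $n\le\mathrm{poly}(k)N$.*

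*Proof.* Begin with one copy of the head's sample and $N$ copies of every other sample $(v_a,y)$, $a\in[r]$, $y\in[k]$. Conditions (B1) and (B2) hold, and they survive the addition of samples with $a\ne3$.

The current error $\mathbf w^\circ-\mathbf w(\boldsymbol\beta^\circ)$ lies in $\mathcal W$. Hence it equals $\sum_{a\ne3}v_at_a'$, where $t_a\in\mathbb R^k$ and $\mathbb 1't_a=0$. Since $NC=1$, we have $\|t_a\|_1\le\mathrm{poly}(k)$.

Fix $a\ne3$. Let $C\theta_{yj}$ be the value of $\boldsymbol\beta^\circ$ for the sample $(v_a,y)$ and the class $j$, so that $\theta_{yj}\in\{0,\frac12,1\}$. One more copy of this sample adds $Cv_a\Lambda_y'$ to $\mathbf w(\boldsymbol\beta^\circ)$, where
$$
\Lambda_y:=\sum_{j\ne y}\theta_{yj}(e_y-e_j).
$$

Consider the continuous-time Markov chain on $[k]$ with jump rates $\theta_{yj}$. We have $\theta_{yj}=1$ whenever the anchors $z_l$ of $y$ and $z_{l'}$ of $j$ satisfy $v_a'(z_l-z_{l'})<1$. By (Z2), any class can reach any other in at most $K+1$ jumps of rate one. The total rate at each class lies in $[1,k]$. Hence all expected hitting times are at most $(K+1)k^{K+1}$.

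Start the chain at $j_1$ and stop it on reaching $j_2\ne j_1$. Let $\nu_y$ be the expected time spent at $y$. The $j$-th entry of $\sum_y\nu_y\Lambda_y$ is the expected number of exits from $j$ minus the expected number of entries to $j$. Therefore
$$
\sum_y\nu_y\Lambda_y=e_{j_1}-e_{j_2}.
$$
Now $t_a$ is a nonnegative combination of such differences, with total weight $\|t_a\|_1/2$. So $t_a=\sum_y\bar\nu_y\Lambda_y$ with $0\le\bar\nu_y\le\mathrm{poly}(k)$.

Add $\lfloor\bar\nu_y/C\rfloor$ copies of $(v_a,y)$ for every $y$, and do the same for every $a\ne3$. The remaining error is a sum of $O(k)$ rounding errors, each of norm $O(Ck)$. This is (B3). ∎

Starting at $\boldsymbol\beta^{\rm hi}$, Lemma 4.5 now proves part 1 of Theorem 3.5, since $\epsilon=2^{-\Theta(k)}$. It also gives $(1-1/\tau)^{\lfloor T\rfloor}\ge1/16$. Hence $\tau\ge\lfloor T\rfloor/3=2^{\Omega(k)}$, which is part 3 of Theorem 3.3.

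## 5. Discussions and future works

The WW and CS duals share an objective and have comparably cheap block updates. Nevertheless, their worst-case linear rates differ exponentially on every alphabet with dependent directions. In particular, no bound of the form $\mathrm{poly}(n,k,C,1/C)\log(1/\epsilon)$ holds for the solver of Wang and Scott, even on five fixed points in the plane.

The hard problems use repeated samples, a polynomially small $C$ and high accuracy, so they do not conflict with the good performance reported at moderate accuracy. Two cases of the zero initialization are not settled here: the cyclic order without the extra assumption in part 3 of Theorem 3.5, and random reshuffling. It would also be interesting to obtain the lower bound with $C=1$.

## A. Appendix

### A.1. Proof of Theorem 3.3, parts 1 and 2

Let $R=\max_{x\in X}\|x\|$. The first lemma applies to both WW and CS.

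**Lemma A.1.** *Let $\kappa\ge1$. Suppose that every feasible $\boldsymbol\beta$ has a minimizer within $\ell_1$-distance $\kappa\big(\sqrt{G(\boldsymbol\beta)}+G(\boldsymbol\beta)\big)$. Then $\tau\le1+16R^2\kappa^2n(1+nkC)$.*

*Proof.* Let an outer iteration decrease $g$ by $D$ and end at $\boldsymbol\beta^+$, with weights $\mathbf w^+$ and suboptimality $G^+$. Let $\boldsymbol\beta^*$ be a minimizer nearest to $\boldsymbol\beta^+$ in $\ell_1$. Their distance is also at most $nkC$. Considering $G^+\le1$ and $G^+>1$ separately gives
$$
\|\boldsymbol\beta^+-\boldsymbol\beta^*\|_1^2\le4\kappa^2(1+nkC)G^+.
$$
Let $\mathbf w^i$ be the weights just after the visit to block $i$. Optimality of that block gives $\sum_js_{ij}(\mathbf w^i)(\beta^+_{ij}-\beta^*_{ij})\le0$. By (2) and Cauchy-Schwarz, $\|\mathbf w^+-\mathbf w^i\|\le\sqrt{2nD}$. Convexity now yields
$$
G^+\le\sum_{i,j}\big(s_{ij}(\mathbf w^+)-s_{ij}(\mathbf w^i)\big)(\beta^+_{ij}-\beta^*_{ij})\le2R\sqrt{nD}\,\|\boldsymbol\beta^+-\boldsymbol\beta^*\|_1.\tag{6}
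$$
Hence $G^+\le16R^2\kappa^2n(1+nkC)D$, which is the claim. ∎

*Remark.* Inequality (6) alone gives $D\ge(G^+)^2/(4R^2n^3k^2C^2)$. Summing over dyadic ranges of $G$, accuracy $\epsilon$ is reached within $O(n^3k^2C^2/\epsilon)$ outer iterations, plus a logarithmic term.

A *circuit* of a rational subspace is a nonzero member of minimal support, scaled to have coprime integer entries. We use the classical conformal decomposition theorem (see Cole et al., 2023, Lemma 3.2): every vector in the subspace is a positive combination of circuits whose nonzero entries have the same signs as the corresponding entries of that vector.

**Lemma A.2.** *Consider minimizing $\Phi(z)=\varphi(\mathbf Az)+b'z$ subject to coordinate bounds and a prescribed value of $\mathbf Bz$. Here $\varphi$ is convex and differentiable, and $\mathbf A,\mathbf B,b$ are integral. Suppose that all circuits of $\{(z,\mathbf Az):\mathbf Bz=0\}$ have $\ell_1$-norm at most $\kappa_0$. Then for every feasible $z$ and every minimizer $\bar z$, there is a minimizer $z^*$ with*
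$$
\|z-z^*\|_1\le\kappa_0\big(\|\mathbf A(z-\bar z)\|_1+\Phi(z)-\Phi(\bar z)\big).
$$

*Proof.* Decompose $(z-\bar z,\mathbf A(z-\bar z))=\sum_lt_l(\omega_l,\mathbf A\omega_l)$ conformally. Adding any subsum of the $t_l\omega_l$ to $\bar z$ gives a feasible point. Hence $\gamma_l:=\nabla\Phi(\bar z)'\omega_l\ge0$. By convexity, $\sum_lt_l\gamma_l\le\Phi(z)-\Phi(\bar z)$.

By integrality and conformality, the $t_l$ with $\mathbf A\omega_l\ne0$ sum to at most $\|\mathbf A(z-\bar z)\|_1$. If $\mathbf A\omega_l=0$, then $\gamma_l=b'\omega_l$ is an integer. So the $t_l$ with $\mathbf A\omega_l=0$ and $\gamma_l\ne0$ sum to at most $\Phi(z)-\Phi(\bar z)$. Adding all remaining terms to $\bar z$ leaves $\Phi$ unchanged and gives $z^*$. ∎

For part 2 of Theorem 3.3, take $\mathbf A\boldsymbol\beta=\mathbf w(\boldsymbol\beta)$ and $\mathbf B=\mathbf 0$. The matrix $[\mathbf A\ {-\mathbf I}]$ has $dk$ rows, and its columns have norm at most $\sqrt2R$. Cramer's rule and Hadamard's inequality give $\kappa_0\le(dk+1)(\sqrt2R)^{dk}$. By (1), $\|\mathbf w-\mathbf w^*\|_1\le\sqrt{2dkG}$. Thus Lemma A.1 applies with $\kappa=2^{O(k)}$.

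For part 1, there are linearly independent integer vectors $u_l$ such that each $x\in X$ equals $m_xu_l$ for some $l$ and some nonzero integer $m_x$. Write $\mathbf w(\boldsymbol\beta)=\sum_lu_l(\mathbf A_l\boldsymbol\beta)'$. Column $(i,j)$ of $\mathbf A_l$ is $m_{x_i}(e_{y_i}-e_j)$ if $x_i$ is parallel to $u_l$, and zero otherwise. Let $\mathbf A$ stack the $\mathbf A_l$.

Up to the column factors $m_x$, the matrix $[\mathbf A\ {-\mathbf I}]$ is the incidence matrix of a directed multigraph on $O(k)$ nodes, with one row deleted. Its circuits are supported on cycles, and their entries are bounded by the least common multiple of the $|m_x|$. So $\kappa_0=O(k)$. Independence of the $u_l$ gives
$$
\|\mathbf A(\boldsymbol\beta-\boldsymbol\beta^*)\|_1=O(\sqrt k)\|\mathbf w-\mathbf w^*\|=O(\sqrt{kG}).
$$
Thus Lemma A.1 applies with $\kappa=O(k^{3/2})$. ∎

### A.2. Proof of Theorem 3.4

Extend each block to $q_i\in\mathbb R^k$ by $q_{ij}=\beta_{ij}$ for $j\ne y_i$ and $q_{iy_i}=C-\mathbb 1'\beta_i$. Let $n_x$ count the samples with instance $x$, and let $n_{xj}$ count those among them with label $j$. With the totals $Q_{xj}=\sum_{i:x_i=x}q_{ij}$, we have
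$$
w_j=\sum_{x\in X}(Cn_{xj}-Q_{xj})x,\qquad g=\tfrac12\|\mathbf w\|^2+\sum_iq_{iy_i}-nC.
$$
Split $Q_{xj}=U_{xj}+I_{xj}$ into the contributions of samples with label $j$ and with other labels. Then $(U,I)$ is feasible, with the same objective value, for
$$
\min\ \tfrac12\|\mathbf w\|^2+\sum_{x,j}U_{xj}-nC\quad\text{s.t.}\quad U_{xj}\ge0,\ \ 0\le I_{xj}\le C(n_x-n_{xj}),\ \ \sum_jQ_{xj}=Cn_x.\tag{7}
$$

Conversely, we claim that for each feasible point of (7) there is a feasible $q$ with the same totals and no larger objective. Fix $x$. Take a nonnegative $k\times k$ matrix of minimum trace with row sums $Cn_{xj}$ and column sums $Q_{xj}$. If its entry $(j,j)$ is positive, then all entries outside row $j$ and column $j$ vanish, since otherwise an exchange would lower the trace. In that case the entry equals $Cn_{xj}+Q_{xj}-Cn_x\le U_{xj}$. Dividing row $j$ equally among the samples $(x,j)$ proves the claim. So (7) has the same optimal value as the CS dual.

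Apply Lemma A.2 to (7), with $\mathbf A$ the linear part of the map to $\mathbf w$ and $\mathbf B$ given by the $|X|$ equality constraints. A circuit splits into parts with disjoint supports, one per class, each of the form $(z,\mathbf Az)$. Suppose more than $|X|+1$ parts were nonzero. Some nontrivial combination of $|X|+1$ of them would be annihilated by $\mathbf B$, contradicting minimality of the support.

Thus every circuit already occurs with at most $|X|+1$ classes, and $\kappa_0=O(1)$. By the lemma, (1) and the claim, there is an optimal $\bar q$ whose totals satisfy
$$
\|Q-\bar Q\|_1=O(\sqrt{kG}+G).
$$

Apply Lemma A.2 again, now to $q$ and $\bar q$, with $\mathbf Aq=Q$ and $\mathbf Bq=(\mathbb 1'q_i)_i$. The circuits are signed cycles of a bipartite graph. One side consists of the pairs $(x,j)$, and the other of the samples and one extra node. These cycles have length at most $2|X|k$, so $\kappa_0=O(k)$. Hence Lemma A.1 applies with $\kappa=O(k^{3/2})$. ∎

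### A.3. Descent with the head frozen

By Lemma 4.5 and monotonicity of $G$, the remaining parts of Theorem 3.5 follow once BCD reaches a trapped point of a balanced data set.

While the head's block stays at $\xi$, put $G_\xi:=g(\boldsymbol\beta)-g(\boldsymbol\beta^\xi)$. This quantity never increases, and identity (1) holds for it with $\boldsymbol\beta^\xi$ in place of $\boldsymbol\beta^*$. By (5), it suffices to reach $G_\xi\le C\sigma$ with $\xi$ clean and $\beta_{\rm hd}=C$.

**Lemma A.3.** *In a balanced data set with the head's block frozen, the following hold.*

1. *Once $G_\xi\le k^{-3}$, every visit leaves its block clean.*
2. *Suppose all unfrozen blocks are clean. Let $\gamma_\ell$ be the sum of $\boldsymbol\beta-\boldsymbol\beta^\xi$ over the copies of the body link $\ell$. Then $2G_\xi=\|\mathbf w-\mathbf w^\xi\|^2$ and $\|\gamma\|\le k^2\sqrt{2G_\xi}$. Moreover, some body link has $|s_\ell(\mathbf w)|\ge k^{-3}\sqrt{G_\xi}$.*
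3. *If a copy of $\ell$ can move by $C/16$ in the direction of $-s_\ell$, then visiting it decreases $g$ by $\Omega(\min\{s_\ell^2,C|s_\ell|\})$.*

*Proof.* In part 1, after the visit we have $\|\mathbf w-\mathbf w^\circ\|\le\sqrt{2G_\xi}+O(Ck^2)=o(1/k)$. So ordinary slacks have the same signs as at $\mathbf w^\circ$, and the KKT conditions make the block clean.

In part 2, the sum in (1) vanishes and $\mathbf w-\mathbf w^\xi=\sum_\ell\gamma_\ell\mathbf x_\ell$. Lemma 4.2(2) bounds $\gamma$. The last assertion follows from
$$
2G_\xi=\sum_\ell\gamma_\ell s_\ell(\mathbf w)\le O(k^{5/2})\sqrt{G_\xi}\,\max_\ell|s_\ell(\mathbf w)|.
$$

For part 3, minimize over that one coordinate, along which $g$ has second derivative $O(1)$. ∎

### A.4. Proof of Theorem 3.5, part 2

We use the data set of Proposition 4.6, for which $N\le n\le\mathrm{poly}(k)N$.

**Lemma A.4.** *There is $T_0=O(n\log n)$ such that, from any feasible point with head block $\xi$, a sequence of $T_0$ independent uniform visits to the other blocks achieves $G_\xi\le C\sigma$ with probability at least $1/2$.*

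*Proof.* Replacing block $i$ by $\beta_i^\xi$ changes $g$ by $\sum_js_{ij}(\mathbf w)(\beta^\xi_{ij}-\beta_{ij})+O(C^2k^2)$. By convexity, these linear terms sum over $i$ to at most $-G_\xi$. Exact minimization does at least as well, so one visit gives
$$
\mathbb E\,G_\xi^+\le(1-1/n)G_\xi+O(C^2k^2).
$$
Initially $G_\xi\le\mathrm{poly}(k)$, because $nC\le\mathrm{poly}(k)$. After $O(n\log n)$ visits, Markov's inequality gives $G_\xi\le\mathrm{poly}(k)C$ with probability at least $0.9$. This bound then persists, and it is below $k^{-3}$ for large $\alpha$.

With probability at least $0.9$, the next $\lceil n\ln(10n)\rceil$ visits cover all unfrozen blocks. These blocks are clean from then on. By Lemma A.3(2), $|\gamma_\ell|\le\mathrm{poly}(k)\sqrt C\le1/8=NC/8$ for large $\alpha$. So the mean value over the copies of each body link stays in $[C/8,7C/8]$. For either direction, at least $N/16$ copies can therefore move by $C/16$.

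By parts 2 and 3 of Lemma A.3, each further visit has probability at least $1/\mathrm{poly}(k)$ of decreasing $G_\xi$ by
$$
\Omega\big(\min\{k^{-6}G_\xi,\ Ck^{-3}\sqrt{G_\xi}\}\big)\ge\sqrt C\,G_\xi/\mathrm{poly}(k).
$$
After $N$ such visits, the conditional expectation of $G_\xi$ is at most $\exp(-\sqrt N/\mathrm{poly}(k))$. For large $\alpha$ this is at most $C\sigma/10$. Markov's inequality finishes the proof. ∎

Consider the following event. The first draw is the head's block. The next $T_0$ draws avoid it and achieve $G_\xi\le C\sigma$. The head's block is then drawn again. Finally, another $T_0$ draws avoid it and achieve $G_\xi\le C\sigma$ for the new $\xi$. This event has probability at least
$$
\tfrac14n^{-2}(1-1/n)^{2T_0}=k^{-O(1)}.
$$

The first visit sets the head's whole block to $C$, since $\|\mathbf w\|=O(Ck)$ afterwards and all slacks are negative. Just before the second visit, Lemma 4.4 gives $s_{\rm hd}\le2\sigma+O(\sqrt{C\sigma})<C$.

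That visit moves $\mathbf w$ by $O(Ck)$, so it leaves the block clean. Its change $\delta$ is nonpositive. The entry of $\delta$ for the class $[3,0]$ is $-C$, because this ordinary pair has positive slack. Hence $s_{\rm hd}$ changes by $\|v_3\|^2(\delta_{\rm hd}+\mathbb 1'\delta)\le-C$. It is therefore negative after the visit, and the KKT conditions give $\beta_{\rm hd}=C$. So the event ends at a trapped point. ∎

### A.5. Proof of Theorem 3.5, part 3

Under either assumption, we can choose the $v_a$ and the anchors so that $X$ contains a basis $\mathcal U$ of $V$ satisfying
$$
|u'(z_l-z_{l'})|\le\tfrac12\qquad\text{for all }u\in\mathcal U\text{ and all }l,l'.\tag{8}
$$
For the five-point alphabet, take $v_1=(2,0)$, $v_2=(0,2)$, $v_3=(2,2)$ and $\mathcal U=\{(1,0),(0,1)\}$. Begin the construction of anchors from $(-\frac12,-\frac14)$, $(-\frac14,-\frac12)$ and $(-\frac14,-\frac14)$. All anchors then lie in $[-\frac12,0]^2$.

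For $Y\cup MY$, construct the $v_a$ and the anchors for $Y$, and let $\mathcal U=\{v_a:a\ne3\}$. Then multiply the $v_a$ by $M$ and divide the anchors by $M$, leaving $\mathcal U$ unchanged.

**Steering.** Call $(u,y)$ with $u\in\mathcal U$ a *steering sample*. By (8) and the choice of $\eta$, all its slacks are below $-1/8$ whenever $\mathbf w$ is entrywise within $o(1)$ of the segment from $\mathbf 0$ to $\mathbf w^\circ$. A visit there sets its whole block to $C$. On the first visit, this adds $Cu(ke_y-\mathbb 1)'$ to $\mathbf w$.

To move $\mathbf w$ by $\sum_{u\in\mathcal U}ut_u'\in\mathcal W$ during the first pass, append
$$
\Big\lfloor\big([t_u]_y-\min_j[t_u]_j\big)/(kC)\Big\rfloor
$$
copies of each $(u,y)$ to the data set. The final error is $O(Ck)$ in each entry. Along the way, entries move by at most a constant times the largest entry of the requested displacement.

Steering lets us prescribe the value of a link variable. Steer to $\mathbf w^\circ-Ck^2\mathbf x_\ell$ and append the sample of $\ell$. Its visit moves $\mathbf w$ by only $O(Ck)$. Afterwards $s_\ell<0$ and ordinary slacks have their reference signs, so the block is clean and its link variable equals $C$. Steering to $\mathbf w^\circ+Ck^2\mathbf x_\ell$ instead gives the value $0$.

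**The first pass.** We build the data set in the following order.

1. Steer from $\mathbf 0$ to $\mathbf w^\circ$, aiming successively at $t\mathbf w^\circ/N$ for $t=1,\dots,N$.
2. Append $N$ *windows*. Each contains two copies of every body link, steered to take the values $C$ and $0$.
3. Append the head's sample, steered to take $\beta_{\rm hd}=C$.
4. Steer to $\mathbf w^\circ$.

This uses at most $\mathrm{poly}(k)N$ samples, and (B1) and (B2) hold. After the first pass, all blocks are clean and the copies of each body link average $C/2$. Hence $\mathbf w=\mathbf w(\boldsymbol\beta^\circ)+C\mathbf x_{\rm hd}$, and step 4 gives (B3). For the current head block $\xi$, Lemmas 4.4 and A.3(2) give $G_\xi=O(C^2k^4)$.

**The second pass.** The head's block stays frozen until all windows have been visited. During this time all blocks remain clean, so steering blocks do not move.

At the start of a window, choose a body link $\ell$ with $s:=|s_\ell|\ge k^{-3}\sqrt{G_\xi}$. Note that $s=O(Ck^2)$. One of the two copies of $\ell$ in this window can move by $C$ in the direction of $-s_\ell$. When that copy is reached, there are two possibilities.

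If $s_\ell$ has changed by at least $s/2$, then $g$ has already decreased by $\Omega(s^2/k)$. This follows from (2), since only $O(k)$ blocks in a window can move. Otherwise, Lemma A.3(3) shows that the visit decreases $g$ by $\Omega(s^2/k^2)$.

Thus each window multiplies $G_\xi$ by at most $1-\Omega(k^{-8})$. After $N\ge k^{10}$ windows, $G_\xi\le e^{-\Omega(k^2)}\le C\sigma$, so the iterate is trapped. ∎
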